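# Estimating extreme bivariate quantile regions beyond positive extreme-value indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme quantile region of two risks is the set where their joint density is lowest, cut off at a very small probability $p$. Einmahl and de Haan estimated this set, up to an error of probability $o(p)$, for tail dependent risks with positive extreme-value indices. We determine how far positivity can be relaxed. Our model consists of tail dependent distributions with a log-Lipschitz angular density, whose marginal and joint densities approach their extreme-value limits at a polynomial rate with exponent $\rho$. The constants in these conditions are fixed and sufficiently large. For indices $\gamma_1\ge\gamma_2$ and $p$ of order $1/n$, uniformly consistent estimation is possible if and only if
$$\rho(\gamma_1+\gamma_2)+\min(\gamma_2,0)>0\quad\text{and}\quad\gamma_2\ge-1/2 .$$
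When the first inequality fails, as it does for two exponential risks, every estimator is inconsistent at some fixed distribution, even if it is given the marginals and the exponent measure. When it holds and $-1/2<\gamma_2\le0$, we find the minimax rate up to a logarithmic factor.

**Running title.** Quantile regions beyond positive indices.

**AMS subject classifications.** Primary 62G32, 62C20; secondary 62G05, 60G70.

**Key words and phrases.** Density contour, extreme-value index, finite endpoint, minimax lower bound, second order condition, tail dependence.

## 1 Introduction

Let $X=(X_1,X_2)$ be a pair of positive risks with law $P$ and density $f$. A quantile region of probability $p$ is a set $Q$ such that, for some level $\beta$,
$$\{f<\beta\}\subset Q\subset\{f\le\beta\},\qquad PQ=p .$$
Its complement has the least area among sets of probability $1-p$. If $Q$ is not unique, our results hold for every choice. Given $n$ independent copies of $X$ and $p=p_n=O(1/n)$, the quality of an estimator $\widehat Q_n$ is measured by
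$$\mathcal L(\widehat Q_n)=P(\widehat Q_n\triangle Q)/p .$$

Einmahl and de Haan (2009), published as Einmahl, de Haan and Krajina (2013), constructed an estimator with $\mathcal L(\widehat Q_n)\to0$ in probability. Their extreme-value indices $\gamma_1,\gamma_2$ may differ, but both must be positive. Heavy tails are also assumed in Cai, Einmahl and de Haan (2011) and Beranger, Padoan and Sisson (2021). This excludes, for instance, a heavy-tailed loss monitored together with a bounded physical quantity.

One might expect that positivity can be weakened to $\gamma_1\wedge\gamma_2>-1/2$. Under regularity conditions, this is the range in which Drees and de Haan (2015) estimate the probability of a *given* extreme set. Pere, Ilmonen and Viitasaari (2025) estimate quantile regions of elliptical laws under the same restriction on the radial index.

We show that the answer is different. Let $\gamma_1\ge\gamma_2$, and let $\rho>0$ be the exponent in a second order condition for the densities. In the model of Section 2, the decisive quantity is
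$$\kappa=\rho(\gamma_1+\gamma_2)+\min(\gamma_2,0).$$
For $p$ of order $1/n$, uniformly consistent estimators exist exactly when $\kappa>0$ and $\gamma_2\ge-1/2$. So a risk with an exponential or short tail can be handled, but only if the other risk is heavy-tailed enough. For $-1/2<\gamma_2\le0$ we also find the exponent of the minimax rate, which tends to zero as $\kappa\downarrow0$.

The threshold comes from comparing two areas. Suppose $\gamma_1>0>\gamma_2$. The extreme-value limit predicts that $Q^c$ has area of order $p^{-(\gamma_1+\gamma_2)}$. The second order remainder, however, leaves room for a mass of order $p$ on a strip where $X_2$ is not extreme and $X_1$ is of order $p^{-\gamma_1/(1+\rho)}$. This mass cannot be detected reliably, and $\kappa\le0$ says that the area of the strip is at least of the predicted order.

The closest earlier construction is due to Balkema, Embrechts and Nolde (2012). They showed that, for light-tailed marginals, a perturbation that preserves the extreme-value limit can change the limit shape of the sample cloud. We share the idea of adding a small mass away from the diagonal. Their results do not concern estimation or a threshold in the indices. Our rate lower bounds use standard testing methods, as do Hall and Welsh (1984) for tail parameters and Rigollet and Vert (2009) for level sets at a fixed level.

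Section 2 contains the model, the estimator and the theorems. Examples follow in Section 3 and proofs in Section 4.

## 2 Main Results

Let $F_1,F_2$ be the marginal distribution functions. Put $V_j(u)=F_j^{-1}(1-e^{-u})$ and $V(u_1,u_2)=(V_1(u_1),V_2(u_2))$. Fix real numbers $\gamma_1\ge\gamma_2$, $\rho>0$ and $L\ge1\vee\rho$. We assume that $V_j$ is continuously differentiable and that, for some $\sigma_j>0$,
$$\Big|\log\frac{V_j'(u)}{\sigma_je^{\gamma_ju}}\Big|\le Le^{-\rho u},\qquad u>0,\ j=1,2. \tag{1}$$
Then $F_j$ has extreme-value index $\gamma_j$.

The vector $V^{-1}(X)$ has standard exponential marginals. Let $\varphi$ be its density on $\mathbb R_+^2=(0,\infty)^2$. For $u\in\mathbb R^2$ we use the coordinates
$$r=u_1\vee u_2,\qquad s=u_1-u_2 ,$$
so that $du=dr\,ds$ and $\mathbb R_+^2=\{r>|s|\}$. On this scale the density of an exponent measure $\Lambda$ has the form $\lambda(u)=e^{-r}m(s)$. We call $m$ the angular density and assume that, for some positive $m$,
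$$|\varphi(u)-\lambda(u)|\le Le^{-(1+\rho)r},\qquad u\in\mathbb R_+^2, \tag{2}$$
$$m(s)\le Le^{-\rho|s|},\qquad|\log m(s)-\log m(s')|\le L|s-s'|,\qquad s,s'\in\mathbb R. \tag{3}$$
The first part of (3) is just (2) at the boundary of the quadrant, approached from outside, where $\varphi=0$. Let $\mathcal P=\mathcal P(\gamma,\rho,L)$ be the class of laws satisfying (1)–(3).

A basic example is the survival Clayton copula with parameter $\vartheta>0$:
$$\varphi(u)=\frac{(1+\vartheta)e^{\vartheta(u_1+u_2)}}{(e^{\vartheta u_1}+e^{\vartheta u_2}-1)^{2+1/\vartheta}},\qquad m(s)=\frac{(1+\vartheta)e^{-\vartheta|s|}}{(1+e^{-\vartheta|s|})^{2+1/\vartheta}}. \tag{4}$$
Here $1\le\varphi/\lambda\le1+Ce^{-\vartheta r}$. With the generalized Pareto marginals $V_j(u)=\int_0^ue^{\gamma_jv}dv$ we call this law Clayton$(\vartheta)$. It belongs to $\mathcal P(\gamma,\vartheta,L)$ for large $L$.

We now derive the estimator. Write
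$$\Gamma=\gamma_1+\gamma_2,\qquad a=1+\Gamma,\qquad\gamma_-=(-\gamma_2)\vee0,\qquad\kappa=\rho\Gamma-\gamma_- ,$$
and $w(s)=\exp(-\gamma_2s^+-\gamma_1s^-)$, where $s^\pm=(\pm s)\vee0$. Then $e^{\gamma\cdot u}=e^{\Gamma r}w(s)$ and $w(s)\le e^{\gamma_-|s|}$. In the joint tail, $f(V(u))$ is approximately proportional to $e^{-ar}m(s)/w(s)$. For $\kappa>0$, the lower level set of this function with $\Lambda$-measure $p$ is $S=\{r\ge R(s)\}$, where
$$e^{-R(s)}=\frac pI\Big(\frac{w(s)}{m(s)}\Big)^{1/a},\qquad I=\int m^{1-1/a}w^{1/a}\,ds. \tag{5}$$
Like Einmahl and de Haan, we estimate the ingredients of this set. For $m$, however, we use an upper confidence bound. This keeps the estimated region away from the places where the remainder in (2) can carry too much mass.

Split the sample into two halves and put $\bar n=n/\log^2n$. Let $\widetilde V_j(u)$ be the empirical $(1-e^{-u})$-quantile of coordinate $j$ in the first half. Let $P_n$ be the empirical measure of the second half. With $t=(\log\bar n)/(1+2\rho)$, define, in the manner of Pickands (1975),
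$$\widehat\gamma_j=\log\frac{\widetilde V_j(t+2)-\widetilde V_j(t+1)}{\widetilde V_j(t+1)-\widetilde V_j(t)} .$$
Let $\widehat V_j=\widetilde V_j$ on $(0,t]$. On $[t,\infty)$, let $\widehat V_j$ have derivative proportional to $e^{\widehat\gamma_ju}$ and agree with $\widetilde V_j$ at $t$ and $t+1$. Put $\widehat H_j(x)=\inf\{u>0:\widehat V_j(u)\ge x\}$.

Let $h$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $\bar n^{-\rho/(1+3\rho)}$, and put
$$\mu_h=(\bar nh^2)^{-\rho/(1+\rho)},\qquad r_h=\lfloor\rho^{-1}\log(1/\mu_h)\rfloor .$$
For $|s|\le r_h-2$, let $A_h(s)$ be the union of the rectangles
$$(\widetilde V_1(ih),\widetilde V_1(ih+h)]\times(\widetilde V_2(jh),\widetilde V_2(jh+h)]$$
over the integers $i,j$ with $i-j=\lfloor s/h\rfloor$ and $r_h\le(i\vee j)h<r_h+1$. For other $s$, let $A_h(s)$ be empty. Define
$$\widetilde m_h(s)=\frac{e^{r_h}P_n(A_h(s))}{(1-e^{-1})h},\qquad U(s)=Le^{-\rho|s|}\wedge\min_h\big[(1+h\log n)\widetilde m_h(s)+\mu_h\log n\big],$$
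and $\widehat m(s)=\inf_{s'}U(s')e^{L|s-s'|}$. Substituting $\widehat\gamma$ and $\widehat m$ in (5) gives $\widehat I$, $\widehat R$ and $\widehat S$. The estimator is
$$\widehat Q_n=\{x:(\widehat H_1(x_1),\widehat H_2(x_2))\in\widehat S\}. \tag{6}$$
Points with an infinite coordinate count as elements of $\widehat S$. If any of these quantities is undefined, take $\widehat Q_n=\emptyset$.

In the theorems, estimators may depend on $\gamma,\rho,L$ and $p$, and $L_0$ is a constant depending only on $\gamma$ and $\rho$.

**Theorem 1** *Let $np$ be bounded away from $0$ and $\infty$, and let $L\ge L_0$. Estimators satisfying*
$$\sup_{P\in\mathcal P}\mathbb P\big(\mathcal L(\widehat Q_n)>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0$$
*exist if and only if $\kappa>0$ and $\gamma_2\ge-1/2$.*

For $\kappa\le0$ the failure is stronger than a lack of uniformity.

**Theorem 2** *Let $\kappa\le0$ and $p=O(1/n)$. Take $\vartheta>\rho$ and any $P_0\in\mathcal P(\gamma,\vartheta,L)$ for which $\varphi_0$ extends to a positive continuous function on $[0,\infty)^2$. If $\gamma_1<0$, require that $P_0$ be Clayton$(\vartheta)$ with $\vartheta>-\gamma_1$. Let $\mathcal P_0$ consist of the laws in $\mathcal P(\gamma,\rho,L+1)$ that have the marginals and the exponent measure of $P_0$, and a positive continuous $\varphi$.*

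*(a) There is a $c>0$ such that, for every sequence of estimators, some fixed $P\in\mathcal P_0$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(\mathcal L(\widehat Q_n)\ge c\big)\ge1/4 .$$

*(b) Let $\kappa<0<\gamma_1$, and suppose $\mathbb P(P(\widehat Q_n)\le2p)\to1$ uniformly on $\mathcal P_0$. Then there is a $c>0$ such that, under $P_0$ and for large $n$,*
$$\mathbb P\big(\operatorname{area}(\widehat Q_n^c)\ge p^{-c}\operatorname{area}(Q^c)\big)\ge c .$$

For $\kappa>0$ put $\Delta_n=\Delta_{n,1}+\Delta_{n,2}+\Delta_{n,3}$, where
$$\Delta_{n,1}=n^{-\frac{\rho}{1+3\rho}},\qquad\Delta_{n,2}=n^{-\frac{\kappa}{(1+\rho)(1+\gamma_1+\gamma_2)}},\qquad\Delta_{n,3}=p^{-\gamma_-}n^{-\frac{\rho+\gamma_-}{1+2\rho}} .$$

**Theorem 3** *Let $\kappa>0$ and $n^{-K}\le p\le K/n$ for some constant $K$.*

*(a) If $\Delta_n\log^4n\to0$, then the estimator (6) satisfies, for some $C$,*
$$\sup_{P\in\mathcal P}\mathbb P\big(\mathcal L(\widehat Q_n)>C\Delta_n\log^4n\big)\to0 .$$

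*(b) If $\gamma_2\le0$, $\gamma_2\ne-1/2$ and $L\ge L_0$, then there is a $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup_{P\in\mathcal P}\mathbb P\big(\mathcal L(\widehat Q_n)\ge c(\Delta_n\wedge1)\big)\ge1/4 .$$

**Remark 1** The term $\Delta_{n,1}$ is the usual balance of bias and variance for a Lipschitz angular density. The term $\Delta_{n,3}$ is the familiar error of marginal extrapolation; see de Haan and Ferreira (2006, Section 4.4). The threshold $\kappa=0$ and the term $\Delta_{n,2}$ are the new features. The latter comes from directions that are too rare to appear in the sample but still carry part of $Q$.

**Remark 2** Einmahl and de Haan assume that $f$ decreases in each coordinate in the tail. This property passes to the limit $\lambda(u)e^{-\gamma\cdot u}$, which equals $e^{-au_1}m(s)e^{\gamma_2s}$ for $s>0$. It therefore forces $-\gamma_2\le(\log m)'\le1+\gamma_1$ on $(0,\infty)$, and similar bounds on $(-\infty,0)$. So their monotonicity implies that $\log m$ is Lipschitz. For $\gamma_2\le0$ it contradicts the integrability of $m$ and has to be dropped. On the other hand, (2) adds a rate to their density convergence, so for positive indices neither model contains the other.

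**Remark 3** As $\rho\downarrow0$, the range in Theorem 1 shrinks to $\{\gamma_1>0,\ \gamma_2\ge0\}$. No value of $\rho$ permits $\gamma_1+\gamma_2\le0$.

**Remark 4** The estimator (6) does not use $\gamma$, but it does use $\rho$ and $L$. For $\gamma_j=0$, condition (1) requires an asymptotically exponential tail, so normal and lognormal marginals are not covered.

## 3 Illustration

Consider the bivariate Cauchy density $2\pi^{-1}(1+x_1^2+x_2^2)^{-3/2}$ on the quadrant, the first example of Einmahl and de Haan. Here $V_j(u)=\cot(\pi e^{-u}/2)$ and
$$m(s)=e^{-|s|}(1+e^{-2|s|})^{-3/2},\qquad\varphi/\lambda=1+O(e^{-2(u_1\wedge u_2)}).$$
Hence (1)–(3) hold with $\rho=1$. Conditions (2) and (3) involve only the copula, so other marginals can be attached to it.

For $\rho=1$, $p=1/n$ and $\gamma_2\le0$ we have $\kappa=\gamma_1+2\gamma_2$. If $\kappa>0$ and $\gamma_2>-1/2$, the minimax rate over $\mathcal P$ is $n^{-\alpha}$, up to logarithms, with
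$$\alpha=\min\Big\{\frac14,\ \frac{\gamma_1+2\gamma_2}{2(1+\gamma_1+\gamma_2)},\ \frac{1+2\gamma_2}{3}\Big\}.$$
Each of the three terms can be the smallest.

| $(\gamma_1,\gamma_2)$ | minimax rate | determined by |
|---|---|---|
| $(2,0)$ | $n^{-1/4}$ | angular smoothing |
| $(1/4,0)$ | $n^{-1/10}$ | unobserved directions |
| $(1/2,-1/5)$ | $n^{-1/26}$ | unobserved directions |
| $(3,-1/4)$ | $n^{-1/6}$ | unknown endpoint |
| $(1/2,-1/4)$ or $(0,0)$ | no consistent estimator | $\kappa=0$ |
| $(3,-3/4)$ | no uniformly consistent estimator | unknown endpoint |

## 4 Proofs

We rescale so that $\sigma_1=\sigma_2=1$; the estimator (6) is equivariant under this change. Sets are identified with their preimages under $V$. Thus $P$ has density $\varphi$, and $f$ stands for $f\circ V=\varphi/(V_1'V_2')$. Write $z=\log(1/p)$.

The positive constants $c,C$ may change from line to line. They depend only on $\gamma,\rho,L,K$ and, in the proof of Theorem 2, on $P_0$, $\vartheta$ and $\sup np$. All bounds are for large $n$ and are uniform over the class.

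**Lemma 1** We have $m(s)\ge ce^{-L|s|}$. On $\mathbb R_+^2$,
$$\varphi\le2Le^{-r-\rho|s|},\qquad f\asymp\varphi e^{-\gamma\cdot u},\qquad|fe^{\gamma\cdot u}-\lambda|\le Ce^{-(1+\rho)r}.$$
If $\kappa>0$, then $\theta:=\Gamma/a\in(0,1)$, $m^\theta w^{1/a}\le Ce^{-\kappa|s|/a}$ and $c\le I\le C$.

**Proof** Letting $u_1\to\infty$ in $1=e^{u_1}\int\varphi\,du_2$ gives $\int m\ge1$. With (3) this yields $m(0)\ge c$, and hence the lower bound on $m$. The bound on $\varphi$ follows from (2), (3) and $r>|s|$. By (1), $fe^{\gamma\cdot u}=\varphi\exp(O(e^{-\rho(r-|s|)}))$, which gives the next two statements. The rest follows from (3) and $w\le e^{\gamma_-|s|}$. □

Until Lemma 4 we assume $\kappa>0$ and $n^{-K}\le p\le K/n$. We first compare $Q$ with $S$. Put
$$b=a+\rho+\gamma_-=(1+\rho)a-\kappa,\qquad r_0=az/b,\qquad\delta=zp^{\kappa/b},$$
and $E=\{u\in\mathbb R_+^2:r>r_0\}$. Then $ze^{-(1+\rho)r_0}=p\delta$. So (2) gives, for any fixed $C'$,
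$$\int_{\mathbb R_+^2\cap\{r\ge r_0-C'\}}|\varphi-\lambda|\,du\le Cp\delta. \tag{7}$$

**Proposition 1** We have
$$\Lambda(S\setminus E)\le Cp\delta,\qquad P(Q\triangle(S\cap E))\le Cp\delta,\qquad\beta=(p/I)^a(1+O(\delta)).$$

**Proof** For $|y|\le1$ let $\beta_y=(pe^{-y}/I)^a$, $Q_y=\{f\le\beta_y\}$ and
$$S_y=\{u\in\mathbb R^2:\lambda\le\beta_ye^{\gamma\cdot u}\}=\{r\ge R(s)+y\}.$$
Then $\Lambda(S_y)=pe^{-y}$. Let $B=\{r\le r_0,\ |s|\le r_0\}$, which contains $\mathbb R_+^2\setminus E$. Since $\Gamma>0$,
$$P(Q_y\cap B)+\Lambda(S_y\cap B)\le Cp^a\int_Be^{\Gamma r+\gamma_-|s|}du\le Cp^aze^{(\Gamma+\gamma_-)r_0}=Cp\delta .$$
By Lemma 1, $\Lambda(S_y\cap\{|s|>r_0\})\le Cpe^{-\kappa r_0/a}\le Cp\delta$. Hence both $P(Q_y\setminus E)$ and $\Lambda(S_y\setminus E)$ are at most $Cp\delta$.

On $(Q_y\triangle S_y)\cap E$, Lemma 1 gives $|\lambda-\beta_ye^{\gamma\cdot u}|\le Ce^{-(1+\rho)r}$. With $r_s=r_0\vee|s|\le r$, it follows that
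$$m(s)\,\big(1\wedge|r-R(s)-y|\big)\le Ce^{-\rho r_s}.$$
So for fixed $s$, either $m(s)\le Ce^{-\rho r_s}$, or the section of this set has length at most $Ce^{-\rho r_s}/m(s)$. In both cases the integral of $\lambda$ over the section is at most $Ce^{-(1+\rho)r_s}$. Integrating over $s$ and using (7), we obtain
$$P(Q_y\triangle(S_y\cap E))\le Cp\delta,\qquad|PQ_y-pe^{-y}|\le Cp\delta .$$
If $y$ is a sufficiently large multiple of $\delta$, then $PQ_y<p<PQ_{-y}$. Thus $\beta_y<\beta\le\beta_{-y}$ and $Q_y\subset Q\subset Q_{-y}$, which proves the claims. □

Next we turn to the estimator. For a fixed set $A$, Bernstein's inequality gives
$$|P_nA-PA|\le\sqrt{PA/\bar n}+1/\bar n \tag{8}$$
with probability at least $1-2e^{-c\log^2n}$. Conditionally on the first half of the sample, we apply this to the $O(n)$ sets $A_h(s)$.

In the first half we apply it to the uniform variables $1-F_j(X_j)$ and to all intervals with endpoints in $n^{-1}\mathbb Z$. Rounding endpoints extends the bound to all intervals, at the cost of a constant. Write $\widetilde V_j(u)=V_j(\xi_j(u))$ and $\xi_j(\infty)=\infty$. For $0<u<u'\le\infty$ and $d=e^{-u}-e^{-u'}$ we get
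$$\big|e^{-\xi_j(u)}-e^{-\xi_j(u')}-d\big|\le C\big(\sqrt{d/\bar n}+1/\bar n\big). \tag{9}$$
In particular, $|\xi_j(u)-u|\le C\sqrt{e^u/\bar n}$ when $e^u=o(\bar n)$. Lemmas 2 and 3 are stated on the event where all these bounds hold. Its probability tends to one uniformly.

Put
$$\tau=e^{-\rho t}=\sqrt{e^t/\bar n},\qquad\eta=\tau z^2e^{\gamma_-(z-t)},\qquad\eta(u)=\eta e^{\gamma_-(u-z)^+},\qquad\bar z=z+\log(1/\eta).$$

**Lemma 2** We have $|\widehat\gamma_j-\gamma_j|\le C\tau$. If $\eta\to0$ and $\gamma_-\le1/2$, then
$$|\widehat H_j(V_j(u))-u|\le C\eta(u),\qquad0<u\le\bar z,\ j=1,2. \tag{10}$$

**Proof** For $u\le t+2$ we have $|\xi_j(u)-u|\le C\tau$. By (1),
$$\widetilde V_j(t+i+1)-\widetilde V_j(t+i)=(1+O(\tau))\int_{t+i}^{t+i+1}e^{\gamma_jv}dv,\qquad i=0,1 .$$
This proves the first statement. It also shows that $\widehat V_j'/V_j'=1+O(\tau z)$ on $(t,\bar z+1]$, because $\bar z\le Cz$.

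Further, $|\widehat V_j(t)-V_j(t)|\le C\tau V_j'(t)$, and $V_j'(v)\le Ce^{\gamma_-(u-t)}V_j'(u)$ for $t\le v\le u$. Therefore
$$|\widehat V_j(u)-V_j(u)|\le C\eta(u)V_j'(u),\qquad t<u\le\bar z+1. \tag{11}$$
On this range $\eta(u)\le C\sqrt\eta\to0$. Hence $|V_j^{-1}(\widehat V_j(u))-u|\le C\eta(u)$ on $(0,\bar z+1]$, and (10) follows from the definition of $\widehat H_j$. □

Write $\mu=\mu_1=\bar n^{-\rho/(1+\rho)}$.

**Lemma 3** The function $\log\widehat m$ is $L$-Lipschitz, and
$$m(s)\vee(\mu\wedge e^{-\rho|s|})\le\widehat m(s)\le Le^{-\rho|s|}.$$
Moreover,
$$D:=\int(\widehat m^\theta-m^\theta)w^{1/a}ds\le C(\Delta_{n,1}+\Delta_{n,2})\log^4n .$$

**Proof** Let $\zeta=(1+\rho)/(1+3\rho)$. Every bandwidth satisfies
$$e^{r_h}/(\bar nh^2)\le\mu_h\le\mu^\zeta\le h .$$
Consider a rectangle of $A_h(s)$. For its sides, the number $d$ in (9) is at least $che^{-r_h}$. The relative error in (9) is thus $O(\sqrt{h\mu_h})$, which is both $O(h)$ and $o(1)$. So, on the exponential scale, the rectangle has sides $he^{O(h)}$ and lies within $O(h)$ of $(ih,jh)$. By (2) and (3),
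$$P(A_h(s))=(1-e^{-1})he^{-r_h}\big[e^{O(h)}m(s)+O(\mu_h)\big].$$
The right-hand side of (8) is at most $\frac h2PA+2/(\bar nh)$. Hence
$$\widetilde m_h(s)=e^{O(h)}m(s)+O(\mu_h).$$
This also holds for $|s|>r_h-2$, where $m(s)\le C\mu_h$. Consequently
$$m\le U\le m+C\log n\,\min_h(hm+\mu_h).$$
Now $\widehat m$ is the largest minorant of $U$ whose logarithm is $L$-Lipschitz. Both $m$ and $\mu\wedge e^{-\rho|s|}$ are such minorants, which proves the first statement.

Put $M=m(s)\vee\mu\in[\mu,L]$, and choose $h$ within a constant factor of $(\mu/M)^\zeta$. This gives $\widehat m-m\le CM(\mu/M)^\zeta\log n$. Treating $m\ge\mu$ by concavity and $m<\mu$ directly, we get
$$\widehat m^\theta-m^\theta\le CM^\theta(\mu/M)^\zeta\log n .$$
Define $s_n$ by $e^{-\rho s_n}=\mu$. For $|s|\le s_n$ we have $M\le Le^{-\rho|s|}$, so $w\le CM^{-\gamma_-/\rho}$. The integrand of $D$ is then at most
$$C\mu^\zeta M^{\kappa/(\rho a)-\zeta}\log n\le C\big(\mu^\zeta+\mu^{\kappa/(\rho a)}\big)\log n .$$
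For $|s|>s_n$ it is at most $Ce^{-\kappa|s|/a}$, whose integral over that range is $C\mu^{\kappa/(\rho a)}$. Finally, $s_n\le\log n$, $\mu^\zeta\le\Delta_{n,1}\log^2n$ and $\mu^{\kappa/(\rho a)}\le\Delta_{n,2}\log^2n$. □

**Proposition 2** Let $\gamma_-\le1/2$. Suppose that the conclusions of Lemmas 2 and 3 hold, where $\eta$ may be any sequence with $\tau\le\eta\to0$. Then
$$\mathcal L(\widehat Q_n)\le C\eta+C(\Delta_{n,1}+\Delta_{n,2})\log^4n .$$

**Proof** Since $|\log\widehat m(s)|\le C(1+|s|)$,
$$(\widehat w/\widehat m)^{1/\widehat a}=(w/\widehat m)^{1/a}\exp\big(O(\tau(1+|s|))\big).$$
Also $\widehat m^\theta w^{1/a}\le Ce^{-\kappa|s|/a}$. Therefore
$$\int\widehat m\,\big|(\widehat w/\widehat m)^{1/\widehat a}-(w/\widehat m)^{1/a}\big|ds\le C\tau,\qquad|\widehat I-I|\le D+C\tau .$$
The inequality $1-x^{1/a}\le1-x\le(1-x^\theta)/\theta$, applied to $x=m/\widehat m$, gives
$$\int m\big[(w/m)^{1/a}-(w/\widehat m)^{1/a}\big]ds\le D/\theta .$$
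Combining these bounds,
$$\Lambda(\widehat S\triangle S)=\int m\,|e^{-\widehat R}-e^{-R}|\,ds\le Cp(D+\tau). \tag{12}$$

The function $\widehat R$ is $C$-Lipschitz. By (10), the set $(\widehat Q_n\triangle\widehat S)\cap\mathbb R_+^2$ is contained in $\{r>\bar z\}\cup Z$, where
$$Z=\{r\le\bar z,\ |r-\widehat R(s)|\le C\eta(r)\}.$$
We have $P(r>\bar z)\le2p\eta$. Since $e^{-x}\eta(x)\le\eta(e^{-x}+p)$ and $\int me^{-\widehat R}\le\int\widehat me^{-\widehat R}=p$, we also have
$$\Lambda(Z)\le C\int me^{-\widehat R}\eta(\widehat R)\,ds\le Cp\eta. \tag{13}$$

To pass from $\Lambda$ to $P$, we show that $r\ge r_0-C$ on $(\widehat S\cup Z)\cap\mathbb R_+^2$. Take a point of this set with $r\le r_0$, so that $|s|\le r_0$. As $a/b>1/(1+\rho)$, we have $s_n\le r_0$. Lemma 3 then gives $\widehat m(s)\ge e^{-\rho r_0}$, whence
$$r\ge\widehat R(s)-1\ge z-(\rho+\gamma_-)r_0/a-C=r_0-C .$$
So (7) applies. Together with (12), (13) and Proposition 1, it yields $\mathcal L(\widehat Q_n)\le C(\eta+D+\delta)$. It remains to note that $\delta\le C\Delta_{n,2}\log n$. □

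For the lower bounds we use three facts from Tsybakov (2009, Lemma 2.9 and Theorems 2.2 and 2.5).

1. For $J\ge8$, the cube $\{0,1\}^J$ contains $0$ and $M\ge2^{J/8}$ further points, all at mutual Hamming distance at least $J/8$.
2. Let the targets of $P_0,\dots,P_M$, $M\ge2$, be at mutual distance at least $2x$ in a semimetric. If $n\,\mathrm{KL}(P_i,P_0)\le\alpha_0\log M$ for all $i$, with $\alpha_0$ a small absolute constant, then every estimator errs by at least $x$ with probability at least $1/4$ under one of these laws.
3. The same conclusion holds for two laws whose $n$-fold products have total variation distance at most $1/2$.

In the next two propositions $P_0$ is Clayton$(\rho)$, and $L_0$ is so large that $P_0\in\mathcal P(\gamma,\rho,L_0-1)$. Fix a smooth probability density $\psi\le2$ with compact support in $(0,1)$. Fix also a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The number $\varepsilon>0$ is a small constant.

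**Proposition 3** If $\gamma_2\le0$, the bound in Theorem 3(b) holds with $\Delta_{n,1}$, and with $\Delta_{n,2}$, in place of $\Delta_n$.

**Proof** We use one construction with two choices of parameters:

- (i) $J=\lceil n^{\rho/(1+3\rho)}\rceil$, $s_0=0$, $r_*=(\log n)/(1+3\rho)$;
- (ii) $J=8$, $s_0=(\log n)/(1+\rho)$, $r_*=s_0+1$.

With $h=1/J$, both satisfy
$$r_*\ge s_0+1,\qquad he^{-\rho s_0}\le Ce^{-\rho r_*},\qquad nh^3e^{-\rho s_0-r_*}\le1. \tag{14}$$
For $\omega\in\{0,1\}^J$ put
$$g(s)=\varepsilon h^3e^{-\rho s_0}\sum_{i=1}^J\omega_i\,\psi\Big(\frac{s-s_0}{h}-i+1\Big),\qquad\varphi_\omega=\varphi_0+\frac{\partial^2}{\partial u_1\partial u_2}\big[e^{-u_1}\chi(u_1-r_*)g(s)\big].$$
On every horizontal or vertical line, the function in brackets has compact support inside $\mathbb R_+^2$. So $\varphi_\omega$ has exponential marginals. Let $P_\omega$ be the corresponding law with the same $V$ as $P_0$. Explicitly,
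$$\varphi_\omega-\varphi_0=e^{-r}\big[\chi(r-r_*)(g'-g'')-\chi'(r-r_*)g'\big],\qquad m_\omega=m_0+g'-g'' .$$

On the strip $s_0\le s\le s_0+1$ we have $m_0\asymp e^{-\rho s_0}$. Thus $\varphi_\omega/\varphi_0$ and $m_\omega/m_0$ are $1+O(\varepsilon h)$, and $(m_\omega/m_0)'=O(\varepsilon)$. The remainder $\varphi-\lambda$ changes only for $r\le r_*+1$, and by (14) the change is $O(\varepsilon e^{-(1+\rho)r})$. Hence $P_\omega\in\mathcal P$. Also
$$n\,\mathrm{KL}(P_\omega,P_0)\le n\int\frac{(\varphi_\omega-\varphi_0)^2}{\varphi_0}\le Cn\varepsilon^2h^2e^{-\rho s_0-r_*}\le C\varepsilon^2J .$$

Let $\beta_\omega$ be the level of $Q_\omega$. By Proposition 1, $\beta_\omega\asymp p^a$. On the strip $w=e^{\gamma_-s}$, so
$$R_\omega(s):=\frac1a\log\frac{m_\omega(s)}{w(s)\beta_\omega}=R_*+O(1),\qquad R_*=z-(\rho+\gamma_-)s_0/a .$$
In both cases $R_*-r_*\to\infty$ and $e^{-\rho R_*}=o(h)$; in case (ii) this uses $b<(1+\rho)a$. For $r=R_*+O(1)$ we therefore have
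$$f_\omega/\beta_\omega=e^{-a(r-R_\omega(s))}(1+o(h)),\qquad\varphi_0\asymp e^{-R_*-\rho s_0}=pe^{-\kappa s_0/a}.$$
It follows that
$$\frac{P_0(Q_\omega\triangle Q_{\omega'})}{p}\ge ce^{-\kappa s_0/a}\Big[\inf_{y\in\mathbb R}\int_{s_0}^{s_0+1}\Big|\log\frac{m_\omega}{m_{\omega'}}-y\Big|ds-o(h)\Big].$$

Consider the $i$th subinterval of length $h$, where $\omega_i\ne\omega_i'$. The logarithm vanishes on a fixed fraction of it, off the support of $\psi$. On another fixed fraction, taken where $\psi'\psi''<0$, its modulus is at least $c\varepsilon h$. So the subinterval contributes at least $c\varepsilon h^2$, whatever $y$ is.

The points from fact 1 are thus separated by $c\varepsilon he^{-\kappa s_0/a}$. This is of order $\Delta_{n,1}$ in case (i) and $\Delta_{n,2}$ in case (ii). Since $\varphi_\omega\ge\varphi_0/2$, fact 2 completes the proof. □

**Proposition 4** If $\gamma_2<0$ and $\gamma_2\ne-1/2$, the bound in Theorem 3(b) holds with $\Delta_{n,3}$ in place of $\Delta_n$.

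**Proof** Let $r_*=(\log n)/(1+2\rho)$ and $d=\varepsilon(\Delta_{n,3}\wedge1)$. Then
$$de^{\gamma_-(r_*-z)}\le\varepsilon e^{-\rho r_*}. \tag{15}$$
Obtain $P_1$ from $P_0$ by keeping the copula and replacing $V_2(v)$ with $V_2(v)+dp^{\gamma_-}\chi(v-r_*)$. By (15), $P_1\in\mathcal P$. We use the exponential scale of $P_0$ for both laws.

Define $v_1$ by $de^{\gamma_-(v_1-z)}=c_0$, a small constant. For $v\le v_1$, the change moves the second coordinate from $v$ to
$$T(v)=v-\gamma_-^{-1}\log\big(1-\gamma_-de^{\gamma_-(v-z)}\chi(v-r_*)\big).$$
Both $|T(v)-v|$ and $|\log T'(v)|$ are at most $Cde^{\gamma_-(v-z)}1_{\{v>r_*\}}$. Since $\log\varphi_0$ is Lipschitz, the same bound holds for $|\log(f_1/f_0)|$ at $u_2=v\le v_1$. Both laws give mass at most $Ce^{-v_1}$ to $\{x_2>V_2(v_1)\}$. Their squared Hellinger distance is therefore at most
$$Cd^2\int_{r_*}^{v_1}e^{2\gamma_-(v-z)-v}dv+Ce^{-v_1}.$$
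If $\gamma_-<1/2$, the first term is at most $C\varepsilon^2/n$, by (15). If $\gamma_->1/2$, it is at most $Ce^{-v_1}$. Moreover, $e^{-v_1}\le C\varepsilon^{1/\gamma_-}/n$. So fact 3 applies for small $\varepsilon$.

It remains to separate the regions. Let $R$ be given by (5) for $P_0$. For $s\ge0$ put
$$k(s)=e^{\gamma_-(R(s)-z-s)}\Big(\gamma_-+\rho-\frac{1+2\rho}{1+e^{\rho s}}\Big).$$
This continuous function does not depend on $n$, is eventually positive, and tends to zero. So there are nondegenerate compact intervals $J_1,J_2\subset(0,\infty)$ with $\min_{J_1}k-\max_{J_2}k=4c_1>0$.

Let $W=\{s\in J_1\cup J_2,\ |r-R(s)|\le\alpha\}$, with $\alpha$ small. On $W$, in the original coordinates, $f_1(x_1,x_2)=f_0(x_1,x_2-dp^{\gamma_-})$. This shift lowers $u_2$ by $de^{\gamma_-(u_2-z)}+O(d^2)$. By (4), the last factor in $k$ equals $\partial\log f_0/\partial u_2$ up to $o(1)$, and the second derivative is bounded. Hence, on $W$,
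$$\log(f_1/f_0)=-d\,k(s)+d\cdot O(\alpha+\varepsilon+o(1)).$$
Choose $\alpha$, and then $\varepsilon$ much smaller than $\alpha$, so that the error is at most $c_1d$.

Put $\ell_i=\log(f_i/\beta_i)$, with $\beta_i$ the level of $Q_i$. Whatever $\beta_1/\beta_0$ is, either $\ell_1-\ell_0\le-c_1d$ on the part of $W$ over $J_1$, or $\ell_1-\ell_0\ge c_1d$ on the part over $J_2$. By Proposition 1 and (4), $\ell_0=o(1)$ at $r=R(s)$, and $\partial\ell_0/\partial r=-a+o(1)$ on $W$.

So, over one of the two intervals, $\ell_0$ and $\ell_1$ have opposite signs on a set of $r$-length at least $cd$. As $\varphi_0\ge cp$ on $W$, we obtain $P_0((Q_0\triangle Q_1)\cap W)\ge cdp$. Since $f_1\ge f_0/2$ on $W$, fact 3 gives the result. □

We now consider $\kappa\le0$, under the conditions of Theorem 2. Lemma 1, with $\vartheta$ in place of $\rho$, gives $\varphi_0\le Ce^{-r-\vartheta|s|}$ and
$$P_0(f_0\le\beta)\le C\int_{\mathbb R_+^2}\min\big(e^{-r-\vartheta|s|},\ \beta e^{\gamma\cdot u}\big)du. \tag{16}$$
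The next lemma finds a set on which a mass $\varepsilon p$ can be added while the density stays low.

**Lemma 4** For every sufficiently small $\varepsilon>0$ and all small $p$, there is a set $\mathcal A$ of $N\ge1$ integer pairs $(i,j)$, with $0\le j<i$ and $cz\le i\le z/(1+\rho)$, that has the following property. If $A$ is the union of the squares $(i,i+1)\times(j,j+1)$ and
$$\beta'=\sup_A\frac{\varphi_0+4\varepsilon p/N}{V_1'V_2'},$$
then $P_0(f_0\le2\beta')\le p/2$.

**Proof** Put $v=u_1\wedge u_2=r-|s|$ and note that $\gamma\cdot u\le\Gamma v+\gamma_1|s|$.

*Case $\gamma_1>0$.* Let $q=\gamma_1/(1+\rho)$. The condition $\kappa\le0$ gives $\Gamma\le q$, and hence
$$\gamma\cdot u\le q\,(r+\rho|s|)\quad\text{on }\mathbb R_+^2. \tag{17}$$
Substituting $y=r+\rho|s|$ in (16), we get
$$P_0(f_0\le\beta)\le C\iint_{\mathbb R^2}\min\big(e^{-y-(\vartheta-\rho)|s|},\ \beta e^{qy}\big)dy\,ds\le C\beta^{1/(1+q)}.$$
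Take the single pair $(\lfloor z/(1+\rho)\rfloor,0)$. On $A$ we have $\varphi_0=o(p)$, so $\beta'\le C\varepsilon p^{1+q}$. Thus $P_0(f_0\le2\beta')\le C\varepsilon^{1/(1+q)}p$.

*Case $\gamma_1=0$.* Take all $i$ with $(1-\alpha)z\le(1+\rho)i\le z$. Take $j=0$ if $\gamma_2<0$, and all $0\le j\le\alpha z$ if $\gamma_2=0$. Since $\vartheta>\rho$, a small fixed $\alpha>0$ ensures that $j<i$ and that $\varphi_0\le Cp^{1+\alpha}$ on $A$. Then $\beta'\le C\varepsilon p/N$.

Both $N$ and $\int_{(0,2z]^2}e^{\gamma\cdot u}du$ are of order $z$ if $\gamma_2<0$, and of order $z^2$ if $\gamma_2=0$. Hence
$$P_0(f_0\le2\beta')\le C\beta'N+P_0(r>2z)\le C\varepsilon p+2p^2 .$$

*Case $\gamma_1<0$.* Now $\varphi_0\asymp e^{-v-(1+\vartheta)|s|}$, so $f_0\ge ce^{-av-(1+\vartheta+\gamma_1)|s|}$. Put $q=(1+\vartheta)/(1+\vartheta+\gamma_1)$. On $\{f_0\le\beta\}$ we then have $e^{-(1+\vartheta)|s|}\le C\beta^qe^{qav}$. Also $qa<1$, because $(1+\vartheta)\Gamma<\gamma_1$. Hence
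$$P_0(f_0\le\beta)\le C\beta^q\int_0^\infty e^{(qa-1)v}dv\le C\beta^q .$$
Take the single pair $(i,0)$ with $i=\lceil(1+\vartheta)^{-1}\log(1/(\varepsilon p))\rceil$. Then $\beta'\le C(\varepsilon p)^{1/q}$, so $P_0(f_0\le2\beta')\le C\varepsilon p$. □

**Proof of Theorem 2** (a) Write $\psi_i=\psi(\cdot-i)$. With $\mathcal A$ from Lemma 4, define
$$G(u)=-\frac{\varepsilon p}N\sum_{(i,j)\in\mathcal A}(\psi_i-\psi_j)(u_1)\,(\psi_i-\psi_j)(u_2). \tag{18}$$
Both marginals of $G$ vanish. It puts mass $\varepsilon p$ on $A$ and the same mass on the mirror image of $A$, and it is negative only on diagonal squares. Also $|G|\le4\varepsilon p$, and $G=0$ for $r>z/(1+\rho)+1$. On the diagonal squares $\varphi_0\ge ce^{-r}$, by (2) and the positivity of $\varphi_0$. Therefore
$$G\ge-Cp^{\rho/(1+\rho)}\varphi_0. \tag{19}$$

Choose $n_1<n_2<\cdots$, and let the subscript $l$ refer to sample size $n_l$. Let the sequence grow so fast that $p_{l+1}\le p_l/(l+1)$, that the positive parts of the $G_l$ have disjoint supports, and that the factors $Cp_l^{\rho/(1+\rho)}$ in (19) sum to at most $1/2$. For $\omega\in\{0,1\}^{\mathbb N}$ put
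$$\varphi_\omega=\varphi_0+\sum_l\omega_lG_l .$$
This function is continuous, $\varphi_\omega\ge\varphi_0/2$, and $|\varphi_\omega-\varphi_0|\le C\varepsilon e^{-(1+\rho)r}$. For small $\varepsilon$ it defines, with the marginals of $P_0$, a law $P_\omega\in\mathcal P_0$.

We impose one more growth condition. Let $B_l$ be a bounded square containing the supports of $G_1,\dots,G_{l-1}$, and let $c_l=\frac12\inf_{B_l}f_0>0$. Since $f_0\le Ce^{-(1+\vartheta+\gamma_1)u_1}$ for $u_2<1$, there is a bounded set $B_l'$ of positive $P_0$-measure on which $f_0<c_l$. It is disjoint from $B_l$. Take $n_l$ so large that $p_l<P_0(B_l')/2$ and that the positive parts of $G_l,G_{l+1},\dots$ vanish on $B_l'$.

Let $Q$ be a quantile region of $P_\omega$ with probability $p_l$ and level $\beta$. We have $f_\omega<c_l$ on $B_l'$ and $P_\omega(B_l')>p_l$, so $\beta<c_l$. As $f_\omega\ge c_l$ on $B_l$, the region $Q$ misses $B_l$. Thus
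$$p_l=P_0(Q)+\sum_{k\ge l}\omega_k\int_QG_k .$$
There are three possibilities; the $o(1)$ terms below are uniform in $\omega$.

- If $\omega_l=0$, then $P_0(Q)\ge(1-o(1))p_l$.
- If $\omega_l=1$ and $A_l\subset Q$, then (19) gives $p_l\ge(1-o(1))P_0(Q)+\varepsilon p_l$.
- If $\omega_l=1$ and $A_l\not\subset Q$, then $\beta\le\sup_{A_l}f_\omega\le\beta_l'$. So $Q\subset\{f_0\le2\beta_l'\}$ and $P_0(Q)\le p_l/2$.

Given an estimator, guess that $\omega_l=1$ precisely when $P_0(\widehat Q_{n_l})<(1-\varepsilon/2)p_l$. We have $|P_0(\widehat Q_{n_l})-P_0(Q)|\le2p_l\mathcal L(\widehat Q_{n_l})$. So for large $l$, a wrong guess implies $\mathcal L(\widehat Q_{n_l})\ge\varepsilon/5$.

Changing $\omega_l$ changes the law of the sample by at most $2\varepsilon n_lp_l$ in total variation, and this is at most $1/2$ for small $\varepsilon$. If the $\omega_k$ are independent fair bits, the average probability of a wrong guess is therefore at least $1/4$ for each $l$. By Fatou's lemma for bounded functions, there is an $\omega$ for which the upper limit of this probability is at least $1/4$. This proves (a).

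(b) Use (18) with $\varepsilon=4$ and the single pair $(i,0)$, where $i=\lfloor z/(1+\rho)\rfloor-i_0$. For a large constant $i_0$, the function $\varphi_0+G$ defines a law $P_1\in\mathcal P_0$.

If $P_1(\widehat Q_n)\le2p$, then $\int_{A\setminus\widehat Q_n}G\ge2p$. Since $G\le16p$, the set $A\setminus\widehat Q_n$ then has area at least $1/8$ on the exponential scale. On the original scale this gives
$$\operatorname{area}(\widehat Q_n^c)\ge cp^{-\gamma_1/(1+\rho)}.$$
This event has probability tending to one under $P_1$. The minimum of the two densities of the sample has integral at least $(1-8p)^n\ge c$. So the event has probability at least $c-o(1)$ under $P_0$.

Since $\kappa<0$, we can choose $\rho'\in(\rho,\vartheta)$ with $\rho'\Gamma\le\gamma_-$. For large $C$, the set $\{r+\rho'|s|\le z+C\}$ has $P_0$-probability at least $1-p$. By (17), with $\rho'$ in place of $\rho$, its area on the original scale is at most $Cz^2p^{-\gamma_1/(1+\rho')}$. This bounds $\operatorname{area}(Q^c)$ under $P_0$, and (b) follows. □

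**Proof of Theorem 3** The assumption in (a) forces $\gamma_-<1/2$, and we have $\eta\le C\Delta_{n,3}\log^3n$. So (a) follows from Lemmas 2 and 3 and Proposition 2. Part (b) follows from Propositions 3 and 4; for $\gamma_2=0$ note that $\Delta_{n,3}\le\Delta_{n,1}$. □

**Proof of Theorem 1** For $\kappa\le0$, apply Theorem 2(a) to a Clayton law. For $\kappa>0$ we have $\Delta_{n,3}\asymp n^{-\rho(1-2\gamma_-)/(1+2\rho)}$, so Theorem 3 settles every case except $\gamma_2=-1/2$.

In that case we exploit the logarithmic gain in endpoint estimation that goes back to Woodroofe (1972). By (1),
$$V_2(u)=x^*-2e^{-u/2}(1+O(e^{-\rho u})),\qquad x^*=V_2(\infty).$$
On the event where (9) holds,
$$\widehat\sigma:=\frac{\widetilde V_2(t+1)-\widetilde V_2(t)}{e^{-t/2}-e^{-(t+1)/2}}=2+O(\tau).$$
Fix $1/(1+2\rho)<\alpha_1<\alpha_2<1$. Let $\widehat x$ be the average of $\widetilde V_2(k)+\widehat\sigma e^{-k/2}$ over the integers $k\in[\alpha_1\log n,\alpha_2\log n]$. By (9), the $k$th term equals
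$$x^*+e^{k/2}\big(e^{-k}-e^{-\xi_2(k)}\big)+O\big(\tau e^{-k/2}+e^{k/2}/\bar n\big),$$
and the remainder is $O(n^{-1/2-c})$.

The variables $e^{-\xi_2(k)}$ are uniform order statistics. Their means are $e^{-k}+O(1/n)$ and their covariances are $O(e^{-(k\vee k')}/n)$. The middle terms thus have covariances $O(e^{-|k-k'|/2}/n)$, and their average has second moment $O(1/(n\log n))$. Hence $|\widehat x-x^*|\le n^{-1/2}(\log n)^{-1/4}$ with probability tending to one, uniformly on $\mathcal P$.

For $u>t$, redefine $\widehat V_2(u)=\widehat x-\widehat\sigma e^{-u/2}$. Since $p\asymp1/n$, inequality (11) holds for $j=2$ with $\eta=(\log n)^{-1/4}$. It also holds for $j=1$: as $\gamma_1>0$, the proof of Lemma 2 gives the bound $C\tau z^2V_1'(u)$. As in that proof, (10) follows, and Proposition 2 gives uniform consistency. □

## References

Balkema, G., Embrechts, P. and Nolde, N. (2012). Sensitivity of the limit shape of sample clouds from meta densities. *Bernoulli*, **18**, 1386–1404.

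Beranger, B., Padoan, S.A. and Sisson, S.A. (2021). Estimation and uncertainty quantification for extreme quantile regions. *Extremes*, **24**, 349–375.

Cai, J.-J., Einmahl, J.H.J. and de Haan, L. (2011). Estimation of extreme risk regions under multivariate regular variation. *Ann. Statist.*, **39**, 1803–1826.

Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli*, **21**, 957–1001.

Einmahl, J.H.J. and de Haan, L. (2009). Estimating extreme bivariate quantile regions. CentER Discussion Paper 2009–29, Tilburg University.

Einmahl, J.H.J., de Haan, L. and Krajina, A. (2013). Estimating extreme bivariate quantile regions. *Extremes*, **16**, 121–145.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

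Pere, J., Ilmonen, P. and Viitasaari, L. (2025). Moment estimator-based extreme quantile estimation with erroneous observations: application to elliptical extreme quantile region estimation. arXiv:2502.08510.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.*, **3**, 119–131.

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli*, **15**, 1154–1178.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*, **43**, 113–122.
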